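# The Limits of Avoiding Nonsense in Implicit Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Kalai, Kamath and Tzamos showed that polynomially many queries to an invalidity oracle suffice to learn a generator that is almost always valid and nearly matches the loss of the best valid model in a class. Their generator tests whether points lie in the supports of other models. Implicit models such as GANs offer no such test, and we show that without it the oracle can be worthless.

With no queries, one obtains invalidity $\varepsilon$ at excess log-loss $\ln(1/\varepsilon)$ by repeating a training example with probability $1-\varepsilon$. We construct classes on which improper learners cannot beat this tradeoff by any constant. The lower bound is unconditional and exponential for generators that use the models as black boxes. It also holds unconditionally for constant-depth generators, and for all polynomial-time learners under the decisional Diffie–Hellman assumption. Conversely, a near-optimal discriminator can always replace the support test.

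## 1 Introduction

A model that is fit to valid data may still generate invalid data. Hanneke, Kalai, Kamath and Tzamos [HKKT18] proposed giving the learner an oracle that recognizes invalid examples. The learner must output a distribution that is invalid with probability at most $\varepsilon_2$, and whose loss is within $\varepsilon_1$ of the best fully valid model in a class $Q$. They proved that proper learning can require exponentially many queries. They also gave an improper learner that makes only $O(M^2\log|Q|/(\varepsilon_1^2\varepsilon_2))$ queries for losses bounded by $M$.

To see what this learner asks of the models, suppose we are training one to propose molecules. A chemist answers questions during training but is unavailable after deployment. The learner retrains several times, each time excluding the proposals rejected so far. The deployed generator draws a proposal from one of these models and releases it only if *a later model could also have produced it*. Otherwise it falls back on a fixed valid example. For an $n$-gram model this support test is a matter of table lookups. For an *implicit* model, given only as a map from random seeds to outputs, it amounts to inverting that map.

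The support test is an explicit assumption of [HKKT18, Theorem 3], and one might hope to remove it. After all, a generator knows its own seed, and the learner can inspect the models, train a discriminator, or distill everything into a larger network. We show that in the worst case none of this helps.

Our point of comparison is *dilution*: sample from the maximum likelihood model with probability $\varepsilon_2$, and otherwise repeat a training example. Dilution makes no queries, and it increases the log-loss by at most $\ln(1/\varepsilon_2)$. We prove that this threshold is exact. Fix any constants with $\varepsilon_1<\ln(1/\varepsilon_2)$, and let $|Q|=2^n$.

Our first result (Section 3) concerns generators that may run the models on arbitrary seeds and do unlimited computation in between. For some class $Q$, a successful learner must make $|Q|/2$ invalidity queries, or else output a generator with exponential description length or exponentially many calls per sample. This holds even if the learner has unlimited time and knows the data distribution. Improper learning then saves essentially nothing over testing every model.

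Our second and third results (Section 4) let the output use the code of the models. There is a class in which each output bit depends on just four seed bits, and for which the same query bound holds for every learner that outputs a constant-depth circuit of size $2^{n^{o(1)}}$. Under the decisional Diffie–Hellman (DDH) assumption, there is a class on which every polynomial-time learner fails, whatever circuit it outputs. In all three classes, the optimization problem to which [HKKT18] reduce learning is solved by returning a random model.

Section 5 gives two extensions. First, for partial validity, the black-box obstruction persists even with support tests. This answers the question of [HKKT18] about an oracle-efficient algorithm for partial validity negatively, if models are accessed only as in their full-validity algorithm. Second, support tests can be weakened to near-optimal discriminators. It follows that our third result needs some cryptographic hardness.

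The lower bounds share one construction. The supports of the models form a sunflower. Its core is valid, and so is exactly one of its exponentially many petals. A learner that cannot find this petal must keep the core and discard the rest. We arrange that *a model cannot tell whether its own output lies in the core*. Each model guesses the answer to a random hard question, and then encodes its name in a way that erases the name exactly when the guess is right.

### 1.1 Related Work

Rittler and Chaudhuri [RC24] reduce the number of validity queries when the data distribution lies in $Q$ or the valid set lies in a VC class. Their lower bound, like that of [HKKT18], is for proper learners. We know of no earlier superpolynomial query lower bound for improper learners in this model. Kong and Chaudhuri [KC22] apply a simplified version of the algorithm of [HKKT18] to GANs. Our results are worst-case and do not conflict with such experiments.

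The distinction between generating and evaluating a distribution goes back to [KMR+94], as does cryptographic hardness of distribution learning. Building on [DDS15], Kalavasis, Li and Zampetakis [KLZ26] use signatures to show that efficient empirical risk minimization, sampling, counting and statistical-query learning do not suffice for learning to sample. Li et al. [LHS+26] prove a random-oracle lower bound for mistake-bounded generation. Neither setting has validity queries, and both results limit the learner's resources. In our first two results the learner is computationally unrestricted and knows the data distribution. Botta et al. [BLM+25] study verifiers that remain available during generation.

Our sunflower elaborates the needle-in-a-haystack example of [HKKT18]. Encodings that either erase or determine a message are known as instance-dependent commitments [IOS97] and lossy encryption [BHY09]. Selecting the mode by a tag, and by a pseudorandom function of that tag, comes from work on all-but-many lossy functions [Hof12, BL17, LSSS17]. We implement this with randomized encodings [AIK06] and rerandomizable ciphertexts, in the spirit of [SYY99].

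Handling advice by running a program many times follows [Aar05, CGLQ20]. Lemma 4 adapts the method of restrictions and hypercontractivity from [LV12, Vio14, Vio20]; see [ACG+22, BKMO26] for related extractors and sampling lower bounds. Filtering a GAN by its discriminator was proposed in [AOD+19].

## 2 Problem Formulation

Let $X$ be a finite set, $V\subseteq X$ the valid points, and $p$ a distribution on $V$. The learner draws samples from $p$ and queries membership in $V$. We use the capped log-loss $L(y)=\min(M,\ln(1/y))$ and write
$$\mathrm{Loss}(q)=\mathbf E_{x\sim p}[L(q_x)],\qquad \mathrm{Inv}(q)=q(X\setminus V).$$
Let $q^*$ minimize the loss among the $q\in Q$ with $\mathrm{Inv}(q)=0$. A learner *succeeds* if, on every instance, with probability at least $3/4$ its output $\hat q$ satisfies $\mathrm{Loss}(\hat q)\le \mathrm{Loss}(q^*)+\varepsilon_1$ and $\mathrm{Inv}(\hat q)\le\varepsilon_2$.

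The optimization problem of [HKKT18] is *Generative Modeling with Negatives* (GMN). Given $X_P,X_N\subseteq X$, it asks for a model of least empirical loss on $X_P$ among those whose support avoids $X_N$.

Each model $q_i\in Q$ is given by a *generator* $G_i$, which maps a uniformly random seed to a sample. The learner must also output a generator. As in [HKKT18], the output has no access to $p$, to the invalidity oracle, or to a GMN oracle. These are available only during training.

**Proposition 1 (dilution).** *For every $Q$ and $\xi>0$, a learner with no invalidity queries and $O(M^2\xi^{-2}\log|Q|)$ samples succeeds with $\varepsilon_1=\ln(1/\varepsilon_2)+\xi$. Its output calls one model at most once.*

*Proof.* By Hoeffding's inequality and a union bound, with probability $3/4$ the unconstrained empirical minimizer $q$ has loss at most $\mathrm{Loss}(q^*)+\xi$. Sample from $q$ with probability $\varepsilon_2$, and otherwise return a training example. The invalidity is at most $\varepsilon_2$, and the loss bound follows from
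$$L(\gamma y)\le L(y)+\ln(1/\gamma)\qquad(0<\gamma\le1).\tag{1}$$
∎

**Definition 1.** A distribution $\hat q$ is *$\eta$-trivial* if
$$\mathrm{Loss}(\hat q)\ \ge\ \mathrm{Loss}(q^*)+\ln\frac1{\mathrm{Inv}(\hat q)+\eta}.$$

For constants $\varepsilon_1<\ln(1/\varepsilon_2)$, an $o(1)$-trivial output violates the loss requirement or the validity requirement.

**Remark 1.** One can always test every model on $O(\varepsilon_2^{-1}\log|Q|)$ of its own samples and return the best survivor. A lower bound of $\Omega(|Q|)$ queries is therefore optimal up to a logarithmic factor when $\varepsilon_2$ is constant.

## 3 Black-Box Generators

We first describe the construction used in all of our lower bounds. Throughout, $n$ is sufficiently large.

### 3.1 Example: A Family with a Hidden Core

Let $3\le b\le n/2$, let $\beta=2^{-b}$, and let $F:\{0,1\}^n\to\{0,1\}^b$. A *tag* is a pair $t=(z,c)$ consisting of a *question* $z\in\{0,1\}^n$ and a *guess* $c\in\{0,1\}^b$. It is *correct* if $c=F(z)$.

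**Definition 2.** An *erasing encoding* for $F$ is a randomized map $\mathrm{Enc}(t,u)$ from tags and messages $u\in\{0,1\}^{2n}$ to strings of a fixed length, with three properties.

1. $\mathrm{Enc}(t,u)$ is uniform on a set $Y_{t,u}$ whose size $B$ does not depend on $t$ or $u$.
2. If $t$ is correct, then $Y_{t,u}$ does not depend on $u$.
3. If $t$ is incorrect, then the sets $Y_{t,u}$ for different $u$ are disjoint.

The associated *hidden-core family* is $Q=\{q_i:i\in\{0,1\}^n\}$. The generator $G_i$ draws a uniform tag $t$ and a uniform $v\in\{0,1\}^n$, and outputs
$$\bigl(t,\ \mathrm{Enc}(t,(i,v))\bigr).$$
The domain $X$ consists of all strings of this length.

The points of $\mathrm{supp}(q_i)$ with correct tags form a *core* $C$, which is the same for all $i$. The remaining points form a *petal* $P_i$, and the petals are disjoint. The model $q_i$ gives mass $\tau=2^{-n}\beta/B$ to each point of $C$ and mass $2^{-n}\tau$ to each point of $P_i$.

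We set $M=\ln(2^n/\tau)$ and let $p$ be uniform on $C$. In *instance $i$*, the valid set is
$$V_i=\{x:\text{the tag of $x$ is correct}\}\cup P_i .$$
Here $q^*=q_i$ and $\mathrm{Loss}(q^*)=\ln(1/\tau)$.

**Remark 2.** GMN is easy for this family. Every model has loss $\ln(1/\tau)$ at each point of $C$ and loss $M$ elsewhere, so all models tie on every $X_P$. If any model is feasible, then $X_N$ avoids $C$ and excludes at most $|X_N|$ models. A uniformly random model is thus an exact solution with probability at least $1-|X_N|2^{-n}$.

Learning is also easy with one support test per sample. Draw from one model, keep the result if it lies in the support of another, and otherwise return a training example. This has no invalidity and no excess loss.

We measure how well a distribution $\hat q$ answers many different questions. Let $a_z$ be the probability that its tag is $(z,F(z))$, and define
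$$\bar a_z=\min(a_z,2^{-n/2}),\qquad \sigma=\sum_z\bar a_z,\qquad \iota=\Pr_{\hat q}[\text{the tag is incorrect}],$$
$$\mathrm{Adv}(\hat q)=(1-\beta)\sigma-\beta\iota .$$
Blind guessing has advantage zero, and the truncation makes a few memorized answers nearly worthless.

The *null run* of a learner is its execution with samples from $p$ and with an oracle that declares a point valid exactly when its tag is correct.

**Lemma 1.** *Consider a learner that makes at most $m<2^n$ queries. Suppose that the output of its null run has advantage at most $\beta^2$ with probability at least $1-\zeta$. Then, on a uniformly random instance, its output is $8\beta$-trivial with probability at least $1-\zeta-m/|Q|-2^{-n/2}$.*

*Proof.* Fix the learner's coins and samples, whose distribution does not depend on $i$. The first $m$ queries of the null run touch at most $m$ petals. For every other $i$, the null run is also the run on instance $i$. In particular, it obeys the learner's resource bounds. Its output $\hat q$ gives mass more than $\beta$ to at most $2^b\le 2^{n/2}$ petals.

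So, with the stated probability, the output on instance $i$ satisfies $\mathrm{Adv}(\hat q)\le\beta^2$ and
$$\iota=\mathrm{Inv}(\hat q)+\hat q(P_i)\le \mathrm{Inv}(\hat q)+\beta .$$

Let $\Delta=\mathrm{Loss}(\hat q)-\mathrm{Loss}(q^*)$. We have $L(y)\ge-\ln(y+2^{-n}\tau)$. The average of $\hat q_x/\tau$ over the $B$ core points with question $z$ is at most $2^na_z/\beta$. Also, $a_z\le\bar a_z(1+2^{n/2}a_z)$. For uniform $z$, two applications of Jensen's inequality give
$$\begin{aligned}
-\Delta&\le \mathbf E_z\ln\bigl(2^na_z/\beta+2^{-n}\bigr)\\
&\le \mathbf E_z\ln\bigl(2^n\bar a_z/\beta+2^{-n}\bigr)+2^{n/2}\,\mathbf E_z[a_z]\\
&\le \ln\bigl(\sigma/\beta+2^{-n}\bigr)+2^{-n/2}.
\end{aligned}$$
The bound on the advantage gives $\sigma/\beta\le(\iota+\beta)/(1-\beta)\le\iota+3\beta$. Since $2^{-n/2}\le\beta\le1/8$,
$$e^{-\Delta}\le(\iota+4\beta)(1+2\beta)\le\iota+7\beta\le\mathrm{Inv}(\hat q)+8\beta .$$
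∎

### 3.2 Impossibility of Black-Box Learning

Fix any programming language before choosing $Q$. A *wrapper of size $S$* is a randomized program of at most $S$ bits that produces a sample after at most $S$ calls to the generators. It may choose the index and seed of each call adaptively. Its running time and randomness are otherwise unlimited, so we regard it as a randomized decision tree of depth $S$. Note that $q^*$ itself has a wrapper of size $O(n)$ in any standard language.

**Theorem 1.** *There is a hidden-core family on $\{0,1\}^{O(n)}$, with $M=O(n)$, for which the following holds. Let a learner know all the generators and $p$, have unlimited time, make at most $m$ invalidity queries, and output a wrapper of size at most $2^{n/8}$. On a uniformly random instance, its output is $2^{-\Omega(n)}$-trivial with probability at least $1-m/|Q|-2^{-n/2}$.*

*In particular, for constants $\varepsilon_1<\ln(1/\varepsilon_2)$, success requires $m\ge|Q|/2$.*

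The learner may compile any information about $F$ into its wrapper, so we must rule out all small wrappers at once. We do this in two lemmas. Lemma 2 turns advantage into a statistical test, and Lemma 3 shows that no wrapper passes it.

For a set $Z$ of tags, let
$$\mathrm{score}(Z)=\sum_{t\in Z}\bigl(\mathbb I[t\text{ is correct}]-\beta\bigr).$$

**Lemma 2.** *Let $r$ be an integer with $8\beta^{-4}\le r\le\beta^22^{n/2}$.*

*(a) Suppose $\mathrm{Adv}(\hat q)>\beta^2$, and let $Z$ be the set of distinct tags in $r$ independent draws from $\hat q$. Then $\mathrm{score}(Z)\ge r\beta^2/4$ with probability at least $1/2$.*

*(b) Fix a set $Z$ of at most $r$ tags. Suppose $F$ is fixed on at most $r\beta^2/8$ questions and is uniformly random elsewhere. Then $\mathrm{score}(Z)\ge r\beta^2/4$ with probability at most $\exp(-r\beta^4/32)$.*

*Proof.* (a) The tag $(z,F(z))$ appears with probability at least
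$$1-(1-\bar a_z)^r\ge r\bar a_z(1-r\bar a_z/2)\ge r\bar a_z(1-\beta^2/2).$$
The expected number of incorrect tags is at most $r\iota$. The expected score is therefore at least $r(\mathrm{Adv}(\hat q)-\beta^2/2)>r\beta^2/2$. Changing one draw changes the score by at most $1$. By McDiarmid's inequality, the score falls below $r\beta^2/4$ with probability at most $\exp(-r\beta^4/8)\le1/e$.

(b) Group the tags by question. Each question on which $F$ is fixed contributes at most $1$. The others contribute at most $r$ independent terms, each with mean zero and range of length at most $1$. By Hoeffding's inequality, their sum reaches $r\beta^2/8$ with probability at most $\exp(-r\beta^4/32)$. ∎

**Lemma 3.** *Let $b=\lfloor n/32\rfloor$ and $S=\lfloor2^{n/8}\rfloor$. There are a function $F$ and an erasing encoding, with $3n$-bit outputs and $B=2^n$, for which every wrapper of size $S$ has advantage at most $\beta^2$.*

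*Proof.* Choose the following independently and uniformly: the function $F$, a permutation $\pi_t$ of $\{0,1\}^{3n}$ for each tag $t$, and a permutation $\psi_{t,u}$ of $\{0,1\}^n$ for each pair $(t,u)$. With randomness $\rho\in\{0,1\}^n$, let
$$\mathrm{Enc}(t,u;\rho)=\begin{cases}\pi_t\bigl(0^{2n},\psi_{t,u}(\rho)\bigr)&\text{if $t$ is correct,}\\ \pi_t\bigl(u,\psi_{t,u}(\rho)\bigr)&\text{otherwise.}\end{cases}$$
This always satisfies Definition 2. A call to a generator is an evaluation of $\mathrm{Enc}$.

Fix a wrapper and run it $r=64S\beta^{-4}$ times with independent coins. Since $r\le2^{n/4+6}$, this value is admissible in Lemma 2. There are at most $J=rS\le2^{3n/8+6}$ calls in total.

We sample the encoding as the calls arrive. On a new call $(t,u,\rho)$ with $t=(z,c)$, first draw $\psi_{t,u}(\rho)$ from the unused values of $\psi_{t,u}$. Say that the call *collides* if an earlier call with the same tag received the same $\psi$-value.

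If the call does not collide, the argument of $\pi_t$ is new whatever $F(z)$ is. We can then answer with a uniform string not yet returned for tag $t$, without sampling $F(z)$. If the call collides, we sample $F(z)$, unless we have already done so, and answer accordingly. Thus the values of $F$ at questions with no collision can be drawn after all $r$ runs have ended.

Given any history, a call collides with probability at most $J/(2^n-J)\le2J2^{-n}$. Put $k=r\beta^2/8$, an integer that is at least $2S$. The probability of $k$ or more collisions is at most
$$\binom Jk(2J2^{-n})^k\le(2J^22^{-n})^k\le e^{-2S}.$$
When there are fewer collisions, Lemma 2(b) applies, with $\exp(-r\beta^4/32)=e^{-2S}$. Hence, over both the encoding and the coins, the score reaches $r\beta^2/4$ with probability at most $2e^{-2S}$.

By Lemma 2(a), the probability over $F$ and the encoding that this wrapper has advantage above $\beta^2$ is at most $4e^{-2S}$. There are fewer than $2^{S+1}$ wrappers, and $2^{S+1}\cdot4e^{-2S}<1$. ∎

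Theorem 1 follows from Lemma 3 and Lemma 1 with $\zeta=0$.

## 4 White-Box Generators

We now let the output depend arbitrarily on the code of the models. Both constructions use perfect randomized encodings.

**Fact 1** ([AIK06]). *Let $g$ be a function on bit strings, given by one Boolean formula per output bit. In time polynomial in the size of these formulas, one can construct a map $\hat g(w;\rho)$ with the following properties.*

- *Each output bit depends on at most four bits of $(w,\rho)$.*
- *For each $w$, the map $\hat g(w;\cdot)$ is injective.*
- *The images of $\hat g(w;\cdot)$ and $\hat g(w';\cdot)$ are equal if $g(w)=g(w')$ and are disjoint otherwise.*

### 4.1 Constant-Depth Generators

Circuits in this subsection have NOT gates and unbounded fan-in AND and OR gates. Their inputs are uniform bits, and size counts wires.

**Theorem 2.** *There is a hidden-core family, with $M$ and the generator sizes polynomial in $n$, in which each output bit of each generator depends on at most four seed bits, and for which the following holds for every constant $D$. Let a learner know all the generators and $p$, have unlimited time, make at most $m$ invalidity queries, and output a circuit of depth $D$ and size at most $2^{n^{1/(50D)}}$. On a uniformly random instance, its output is $O(n^{-1/40})$-trivial with probability at least $1-m/|Q|-2^{-n/2}$.*

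We derive the theorem from the following lemma.

**Lemma 4.** *Let $b=\lfloor(\log_2n)/40\rfloor$. There is a quadratic map $F:\mathbb F_2^n\to\mathbb F_2^b$ for which every circuit as in Theorem 2 has advantage at most $\beta^2$.*

*Proof of Theorem 2.* Take $F$ from Lemma 4. Let $g(t,u)=0^{2n}$ if $t$ is correct, and $g(t,u)=u$ otherwise. Since $F$ is quadratic, $g$ has polynomial-size formulas. By Fact 1, $\mathrm{Enc}=\hat g$ is an erasing encoding with $B=2^{|\rho|}$ and the required locality. Apply Lemma 1. ∎

The proof of Lemma 4 uses two more known results. A *$\theta$-restriction* leaves each variable free independently with probability $\theta$ and fixes the others uniformly.

**Fact 2** (switching lemma, in the form of [Ros19, HMS23]). *There is an absolute constant $C_0$ with the following property. If a Boolean function has a circuit of depth $D$ and size at most $S\ge2$, then after a $\theta$-restriction its decision-tree depth is at least $j$ with probability at most $\bigl(\theta(C_0\log_2S)^D\bigr)^j$.*

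**Fact 3** (small-set expansion; see [O'D14, Chapter 9]). *Let $\omega,\omega'$ be independent uniform completions of one $\theta$-restriction. For a set $U$ of density $\mu$ in the cube, $\Pr[\omega,\omega'\in U]\le\mu^{2/(2-\theta)}\le\mu^{1+\theta/2}$.*

*Proof of Lemma 4.* **Choosing $F$.** Let each coordinate of $F$ be $\sum_{h<h'}\phi_{hh'}z_hz_{h'}$, with all coefficients independent and uniform. For nonzero $s\in\mathbb F_2^b$, the coefficients of $s\cdot F$ are again uniform. Let
$$\mathcal B_s(x,y)=s\cdot\bigl(F(x+y)+F(x)+F(y)\bigr)$$
be its associated bilinear form.

A *pattern* is a list $e_1,\dots,e_k$ of $k\ge n^{0.3}$ nonzero vectors in $\mathbb F_2^n$ whose supports are disjoint and have total size at most $\sqrt n$. There are at most $(n^2+1)^{\sqrt n}$ patterns.

For a fixed pattern and $s$, the entries $\mathcal B_s(e_j,e_{j'})$ with $j<j'$ are sums over disjoint nonempty sets of coefficients. They are therefore independent and uniform. At most $2^{k^2/4}$ binary $k\times k$ matrices have rank at most $k/8$. So the matrix $(\mathcal B_s(e_j,e_{j'}))_{j,j'}$ has rank at most $k/8$ with probability at most
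$$2^{k^2/4-k(k-1)/2}\le2^{-n^{0.6}/5}.$$
By a union bound, we can fix $F$ so that the rank exceeds $k/8$ for every pattern and every $s\ne0$.

**Good restrictions.** Let $A(\omega)$ be the tag that the circuit outputs on seed $\omega$. Draw a $\theta$-restriction with $\theta=n^{-0.6}$, and let $\omega$ be a uniform completion. Call the restriction *good* if

1. every bit of the tag becomes a constant or a literal;
2. at most $\sqrt n$ bits of the tag are nonconstant; and
3. at least $n^{0.3}$ distinct free variables appear in the bits of $z$.

Under a good restriction, $z=z^0+\sum_j\xi_je_j$ for some pattern and distinct free variables $\xi_j$, and $c$ is affine in the free variables. For $s\neq0$, the polynomial $s\cdot(c+F(z))$ is then quadratic in the free variables, and its bilinear form has rank greater than $n^{0.3}/8$.

A quadratic polynomial $P$ whose bilinear form has rank $h$ satisfies $|\mathbf E(-1)^P|\le2^{-h/2}$, as one sees by squaring the expectation. Moreover,
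$$\mathbb I[c=F(z)]-\beta=\beta\sum_{s\ne0}(-1)^{s\cdot(c+F(z))}.$$
Averaging over the good restrictions gives
$$(1-\beta)\Pr[\text{good, correct}]\le\beta\Pr[\text{good, incorrect}]+2^{-n^{0.3}/16}\le\beta\iota+2^{-n^{0.3}/16}.\tag{2}$$

**Rare tags come from good restrictions.** For circuits of the given size, $\theta(C_0\log_2S)^D\le n^{-0.57}$. A tag has at most $2n$ bits. By Fact 2 with $j=2$, condition 1 fails with probability at most $2n^{-0.14}$. By Fact 2 with $j=1$ and Markov's inequality, condition 2 fails with probability at most $2n^{-0.07}$.

Call a tag *rare* if $A$ outputs it with probability at most $2^{-n/4}$. Let $\omega'$ be a second, independent completion of the restriction. Applying Fact 3 to the preimage of each rare tag and summing gives
$$\Pr[A(\omega)=A(\omega')\text{ and this tag is rare}]\le2^{-n\theta/8}=2^{-n^{0.4}/8}.$$
If condition 1 holds and condition 3 fails, the restricted tag is uniform on an affine space of dimension at most $n^{0.3}+b$. Given such a restriction and any $\omega$, we have $A(\omega')=A(\omega)$ with probability at least $2^{-n^{0.3}-b}$. Therefore
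$$\Pr[A(\omega)\text{ is rare and the restriction is not good}]\le4n^{-0.07}+2^{\,n^{0.3}+b-n^{0.4}/8}\le5n^{-0.07}.$$

At most $2^{n/4}$ tags are not rare, and together they contribute at most $2^{-n/4}$ to $\sigma$. Hence
$$\sigma\le\Pr[\text{good, correct}]+5n^{-0.07}+2^{-n/4}.$$
Together with (2), this bounds the advantage by $6n^{-0.07}\le n^{-0.05}\le\beta^2$. ∎

### 4.2 Polynomial-Time Learners

In the family of Theorem 2, a deeper circuit can simply evaluate $F$. To handle arbitrary circuits, we make $F$ pseudorandom and give the generators its key only in encrypted form.

**Theorem 3.** *Assume DDH. There is a randomized polynomial-time algorithm that, given $1^n$, outputs the description of a hidden-core family with the following properties.*

*(a) $M=\mathrm{poly}(n)$, and the generators run in polynomial time given the description.*

*(b) Every feasible GMN instance is solved exactly in polynomial time, with probability at least $1-|X_N|2^{-n}$.*

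*(c) Let a polynomial-time learner receive the description, draw samples, make invalidity queries, and output any circuit. On a uniformly random instance, its output is $(8/n)$-trivial except with negligible probability.*

We use two consequences of DDH. The first is a pseudorandom function family $F_\kappa:\{0,1\}^n\to\{0,1\}^b$, with an efficiently sampled key $\kappa$, such that $(\kappa,z)\mapsto F_\kappa(z)$ has formulas constructible in polynomial time [NR04]. Here $\kappa$ is the key after preprocessing. One may take it to describe a logarithmic-depth formula, which is then evaluated by a universal formula.

The second is the semantic security of ElGamal bit encryption [ElG85] in a group $\mathbb G$ of prime order. Under a fixed public key, the encryptions of $0$ and of $1$ form disjoint sets of size $|\mathbb G|$. Multiplying a ciphertext by a fresh encryption of $0$ makes it uniform in its set. We call this *rerandomizing* the ciphertext.

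*Proof.* **The family.** Let $b=\lceil\log_2n\rceil$, draw $\kappa$, and set $F=F_\kappa$. Let $g(\kappa,t,u)=0^{2n}$ if $c=F_\kappa(z)$, and $g(\kappa,t,u)=u$ otherwise. Let $\hat g$ be the map from Fact 1, with $\ell$ output bits. The key is an input of $\hat g$, so the description of $\hat g$ does not depend on its value.

The family is described by an ElGamal public key and a table of ciphertexts. For every four positions of $\kappa$ and every Boolean function of four bits, the table holds an encryption of the value of that function on those positions. The table has polynomial size.

To compute $\mathrm{Enc}(t,u)$, draw $\rho$. Once $t,u,\rho$ are fixed, each bit of $\hat g(\kappa,t,u;\rho)$ is a known function of at most four known positions of $\kappa$. Look up the corresponding ciphertext for each bit, rerandomize these independently, and output the list.

The output is uniform on the lists of ciphertexts that decrypt to an element of the image of $\hat g(\kappa,t,u;\cdot)$. By Fact 1, this is an erasing encoding with $B=2^{|\rho|}|\mathbb G|^\ell$. This proves (a), and Remark 2 gives (b).

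**Hardness.** Let $J=\mathrm{poly}(n)$ bound the learner's running time, and let $r=32nJ\beta^{-4}$. Consider the following polynomial-time experiment. Generate the family and execute the null run. Draw $r$ samples from the resulting circuit, and accept if their distinct tags have score at least $r\beta^2/4$.

Let $\zeta$ be the probability that the circuit has advantage above $\beta^2$. By Lemma 2(a), the experiment accepts with probability at least $\zeta/2$.

The experiment samples from $p$ by drawing $z$, setting $t=(z,F_\kappa(z))$, and computing $\mathrm{Enc}(t,0^{2n})$ from the table. It answers queries and computes the score by evaluating $F_\kappa$. It never decrypts. By semantic security, replacing every table entry by an encryption of $0$ changes its acceptance probability negligibly.

After this change, $\kappa$ is used only through evaluations of $F_\kappa$. Replacing $F_\kappa$ by a uniformly random function therefore also changes the acceptance probability negligibly.

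In this last experiment, the random function has been evaluated on at most $J\le r\beta^2/8$ questions by the time the $r$ tags are determined. By Lemma 2(b), the acceptance probability is at most $e^{-n}$. So $\zeta$ is negligible. Applying Lemma 1 with $m=J$ and averaging over the family proves (c). ∎

Theorems 1 and 2 allow unlimited training time and restrict the form of the output. Theorem 3 allows any circuit and restricts training time. We do not know whether a standard assumption rules out all polynomial-size circuits when training time is unlimited.

## 5 Extensions

### 5.1 Partial Validity

In the partial-validity problem, the benchmark is the best model with invalidity at most $\alpha$, and the output may have invalidity $\alpha+\varepsilon_2$. The algorithm of [HKKT18] for this problem evaluates the densities of all models. They ask whether there is an efficient algorithm given an optimization oracle, as there is for full validity. We show that sampling and support tests do not suffice, whichever optimization oracle is used in training. This does not rule out efficient algorithms whose output evaluates densities.

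**Corollary 1.** *Fix a rational $\alpha\in(0,1)$ and constants $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1<\ln\frac{1-\alpha}{\alpha+\varepsilon_2}$, for example $\alpha=\varepsilon_2=0.1$ and $\varepsilon_1=1$. There is a family of $2^n$ models, with $M=O(n)$, on which every successful partial-validity learner that outputs wrappers of size at most $2^{n/8}$ needs at least $2^{n-1}$ queries. This holds even if the wrappers may make unlimited support tests.*

*Proof.* Replace each $q_i$ of Theorem 1 by $q_i'=(1-\alpha)q_i+\alpha\,\mathrm{Uniform}(X)$. Every support is now $X$, so support tests give no information. A call to a new generator can be simulated with at most one call to an old one. We build this simulation into the programming language to which Theorem 1 is applied.

On instance $i$ we have $\mathrm{Inv}(q'_i)\le\alpha$, and (1) gives $\mathrm{Loss}(q_i')\le\mathrm{Loss}(q_i)+\ln\frac1{1-\alpha}$. A successful output therefore has invalidity at most $\alpha+\varepsilon_2$, and its loss exceeds that of $q_i$ by at most
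$$\varepsilon_1+\ln\frac1{1-\alpha}<\ln\frac1{\alpha+\varepsilon_2}.$$
Such an output is not $o(1)$-trivial for the original family, so Theorem 1 gives the query bound. ∎

### 5.2 Discriminators in Place of Support Tests

We return to full validity. Although the support test cannot be removed, it can be weakened to an average-case task of the kind used to train GANs.

Given models $q^1,\dots,q^R$ and an index $i$, let $\bar q=\sum_{j>i}q^j$. A *discriminator* is a randomized classifier that should label samples from $q^i$ "early" and samples from $q^j$ with $j>i$ "late." If it says "late" at $x$ with probability $h_x$, its *error measure* is
$$\nu_x=h_xq^i_x+(1-h_x)\bar q_x .$$
At every point, $\nu_x\ge\mu_x:=\min(q^i_x,\bar q_x)$. The discriminator is *$\delta$-optimal* if $\nu(X)\le\mu(X)+\delta$.

#### 5.2.1 Algorithm

Algorithm 1 keeps the retraining loop and the random index of [HKKT18]. Its generator outputs the discriminator's mistakes.

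> **Algorithm 1: Learning with a discriminator**
>
> 1. Draw samples $X_P$ from $p$, let $x^*$ be one of them, and set $X_N=\emptyset$.
> 2. For $j=1,\dots,R$: let $q^j$ solve GMN on $(X_P,X_N)$, query $T$ samples from $q^j$, and add the invalid ones to $X_N$.
> 3. Choose $i\in\{1,\dots,R\}$ uniformly, and obtain a $\delta$-optimal discriminator for $i$.
> 4. Return the following generator. Make up to $KR$ independent trials. In each trial, choose $j\in\{1,\dots,R\}$ uniformly. If $j\ge i$, draw $x\sim q^j$, and if the discriminator mislabels it, output $x$ and stop. If no trial produces an output, output $x^*$.

#### 5.2.2 Analysis

**Theorem 4.** *Let $\varepsilon_1,\varepsilon_2\in(0,1)$, and let $R\ge1$ be the least power of two that is at least $32M/\varepsilon_1$. Set*
$$K=\Bigl\lceil\ln\frac{16}{\varepsilon_1}\Bigr\rceil,\qquad\delta=\min\Bigl(\frac{\varepsilon_1}8,\frac{\varepsilon_2}{2K}\Bigr),\qquad T=\Bigl\lceil\frac R\delta\ln(16R|Q|)\Bigr\rceil .$$
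*With $O(M^2\varepsilon_1^{-2}\log|Q|)$ samples and $RT$ queries, Algorithm 1 meets the loss and validity requirements with probability at least $13/16$.*

*Proof.* We use three events, each of probability at least $15/16$. The first two are as in [HKKT18].

First, all empirical losses are accurate to within $\varepsilon_1/8$. Since $q^*$ is always feasible, $\mathrm{Loss}(q^j)\le\mathrm{Loss}(q^*)+\varepsilon_1/4$ for every $j$.

Second, every round $j$ excludes every $q\in Q$ with $q^j(\mathrm{supp}(q)\setminus V)>\delta/R$. This fails with probability at most $R|Q|e^{-T\delta/R}\le1/16$. When it holds,
$$\mu(X\setminus V)\le\sum_{j>i}q^i(\mathrm{supp}(q^j)\setminus V)\le\delta .$$

Third, let $\lambda_j(x)=L(\max_{j'\ge j}q^{j'}_x)$ and $\lambda_{R+1}(x)=M$. Then $\lambda_i(x)=\min(L(q^i_x),\lambda_{i+1}(x))$, so
$$L(\mu_x)\le\max\bigl(L(q^i_x),\lambda_{i+1}(x)\bigr)=L(q^i_x)+\lambda_{i+1}(x)-\lambda_i(x).$$
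The differences $\lambda_{i+1}(x)-\lambda_i(x)$ are nonnegative and sum over $i$ to at most $M$. By Markov's inequality over the choice of $i$, with probability at least $15/16$,
$$\mathbf E_{x\sim p}L(\mu_x)\le\mathrm{Loss}(q^i)+16M/R\le\mathrm{Loss}(q^i)+\varepsilon_1/2 .$$

Assume all three events. One trial outputs $x$ with probability $\nu_x/R$. Hence $\hat q$ is $\gamma\nu$ plus an atom at $x^*$, where
$$\gamma=\frac1R\sum_{l=0}^{KR-1}\bigl(1-\nu(X)/R\bigr)^l\le K .$$
Since $\nu-\mu$ is nonnegative with total mass at most $\delta$, we get $\mathrm{Inv}(\hat q)\le K\nu(X\setminus V)\le2K\delta\le\varepsilon_2$.

The function $(1-e^{-Ky})/y$, extended by continuity at $0$, is decreasing, and $\nu(X)\le1+\delta$. Therefore
$$\gamma\ge\frac{1-e^{-K\nu(X)}}{\nu(X)}\ge\frac{1-e^{-K}}{1+\delta}\ge e^{-\varepsilon_1/4}.$$
Thus $\hat q\ge e^{-\varepsilon_1/4}\mu$ pointwise. By (1), $\mathrm{Loss}(\hat q)\le\mathbf E_{x\sim p}L(\mu_x)+\varepsilon_1/4\le\mathrm{Loss}(q^*)+\varepsilon_1$. ∎

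A *universal inverter* receives a circuit $H$, an accuracy $\delta'$, and $x=H(\omega)$ for a uniform $\omega$. In time $\mathrm{poly}(|H|,1/\delta')$ it returns $\omega'$ such that $(\omega',x)$ is within total variation distance $\delta'$ of $(\omega,x)$. A universal inverter exists unless there are auxiliary-input one-way functions [IL89, OW93].

**Corollary 2.** *Suppose a universal inverter exists. Then every family whose generators are efficiently constructible circuits, and whose GMN problem is solvable in polynomial time, has a learner that runs in polynomial time and outputs a polynomial-size generator. No support tests are needed.*

*Proof.* It suffices to implement Step 3. Let $H$ choose $j\in\{1,\dots,R\}$ uniformly, and output a sample from $q^j$ if $j\ge i$ and a dummy symbol otherwise. To label $x$, invert it $\ell$ times, convert each recovered index into "early" or "late," and take the majority.

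An exact inverter would give independent votes from the posterior distribution of the label. Where that posterior is $\frac12\pm y$, the majority's error exceeds the optimal error by at most $2ye^{-2\ell y^2}\le\ell^{-1/2}$. Using the approximate inverter adds at most $\ell\delta'$ to the overall error probability.

The mass $\nu(X)$ is $R$ times the error probability under $H$, with dummy outputs counted as correct. Taking $\ell=\lceil(2R/\delta)^2\rceil$ and $\delta'=\delta/(2R\ell)$ therefore gives a $\delta$-optimal discriminator. ∎
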